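# A short convergence proof for forward-backward splitting in Alexandrov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of von Koch and Valkonen that forward-backward splitting converges to a minimiser in Alexandrov spaces with two-sided curvature bounds. One argument covers both versions of their theorem, allows any starting point, and needs only cube-summable step sizes. Their statement also places the limit in a prescribed ball. We show by an example that this clause is false without a further condition, and prove it under the condition that appears in their proof.

## 1 Introduction

We study the problem
$$
\min_{x\in X}\ H(x):=F(x)+G(x),
$$
where $F$ and $G$ are convex, $F$ is smooth and Lipschitz, and $X$ is an Alexandrov space with an upper and a lower curvature bound. The forward-backward method for this problem is
$$
w^k=\exp_{x^k}\big(-\tau_k\nabla F(x^k)\big),\qquad
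x^{k+1}\in\operatorname*{arg\,min}_{y\in X}\Big\{G(y)+\frac{d^2(w^k,y)}{2\tau_k}\Big\}.\tag{1.1}
$$

Ohta and Pálfia [10] analysed the two half-steps separately, each under one curvature bound. Von Koch and Valkonen [7, Theorems 6.8 and 6.11] combined them. They assert that $x^k$ converges to a minimiser if $x^0$ is near a minimiser, $\sum\tau_k=\infty$, $\sum\tau_k^2<\infty$, and the steps obey explicit upper bounds. Their first theorem takes $G$ Lipschitz, and their second restricts the neighbourhood and the steps further instead. The proofs join three trigonometric inequalities, an optimality condition and a descent lemma, and use an induction to keep the iterates in a fixed ball.

*Our proof needs no invariant ball and does not estimate the half-steps separately.* It works with the single function $\frac12d^2(w^k,\cdot)-\tau_kF$, which is convex near $x^k$ and stationary at $x^k$. This gives a one-step inequality in a few lines. We test that inequality at a point within distance $\tau_k$ of $x^k$ on a geodesic to a minimiser. Curvature then enters only on balls whose radii tend to zero, and the triangle inequality does the rest. No case distinction on $G$ arises.

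The closest other work we know is by Bergmann, Jasa, John and Pfeffer [3], on Riemannian manifolds. The proof of their Theorem 4.6 contains a version of our one-step inequality without the distance term on its left side. They also test it along a geodesic to a minimiser, following [11], a device that in linear spaces is found in Nesterov [9]. They obtain a rate for the function values when sublevel sets are bounded. Keeping the distance term, and choosing the test point so that the errors are summable, is what gives convergence of the iterates here. In flat space our inequality is the usual prox-grad inequality [1, Lemma 2.3]. The view of (1.1) as minimising a majorant is developed for general costs by Léger and Aubin-Frankowski [8].

The theorems in [7] add that the limit lies in a given ball of radius $R$ about the reference minimiser. Their proof redefines $R$ in terms of $\sum\tau_k^2$, but their statements do not. We show that some such condition is necessary, and that theirs is sufficient.

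Section 2 recalls the geometry. Section 3 treats one step of the method. Section 4.1 completes the convergence proof, and Section 4.2 locates the limit. Section 5 contains the example.

## 2 Convex analysis in Alexandrov spaces

Let $(X,d)$ be a complete, locally compact geodesic space without boundary, with curvature between $\underline\kappa$ and $\overline\kappa$. As in [7], the bounds mean that triangle comparison with the model planes holds globally, so $X$ is in particular $\mathrm{CAT}(\overline\kappa)$. We may weaken the bounds so that $\underline\kappa\le0\le\overline\kappa$, and we set $K=\max\{\overline\kappa,-\underline\kappa\}$.

Closed balls $B(w,s)$ are compact by the Hopf–Rinow theorem. The space is a manifold with a continuous Riemannian metric [2] and extendible geodesics, which gives meaning to $\exp$, $\log$ and $\nabla$. Local geodesics shorter than $\pi/\sqrt{\overline\kappa}$ are the unique shortest paths between their ends [4, Proposition II.1.4]. Hence $\log_x\exp_xv=v$ for $|v|<\pi/\sqrt{\overline\kappa}$.

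Write $a\#_tb$, $t\in[0,1]$, for a constant-speed shortest path from $a$ to $b$. A function $f$ is *$\lambda$-convex* if
$$
f(a\#_tb)\le(1-t)f(a)+tf(b)-\tfrac\lambda2t(1-t)d^2(a,b)
$$
on all such paths. It is *$\lambda$-smooth* if the reverse inequality holds, that is, if $-f$ is $(-\lambda)$-convex. Let $f'(a;b)$ be the right derivative of $f(a\#_tb)$ at $t=0$. Letting $t\to0$ shows that a $\lambda$-convex function satisfies
$$
f(b)\ge f(a)+f'(a;b)+\tfrac\lambda2d^2(a,b).\tag{2.1}
$$
For differentiable $F$ we have $F'(a;b)=\langle\nabla F(a),\log_ab\rangle$.

Put $q_w=\frac12d^2(w,\cdot)$ and
$$
\mu(s)=s\sqrt{\overline\kappa}\,\cot\big(s\sqrt{\overline\kappa}\big),\qquad
\zeta(s)=s\sqrt{-\underline\kappa}\,\coth\big(s\sqrt{-\underline\kappa}\big),
$$
with value $1$ when the corresponding bound is zero. We need the following standard fact.

**Lemma 2.1 (Squared distance).** *If $s\sqrt{\overline\kappa}<\pi/2$, then $B(w,s)$ is convex. On this ball $q_w$ is $\mu(s)$-convex and $\zeta(s)$-smooth, and $q_w'(a;b)=-\langle\log_aw,\log_ab\rangle$.*

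*Proof.* Convexity of the ball is in [4, Proposition II.1.4], and the derivative is the first variation formula [4, Corollary II.3.6]. In the two model planes, the Hessian of $q_w$ at distance $r$ from $w$ has eigenvalues $\{1,\mu(r)\}$ and $\{1,\zeta(r)\}$, respectively. Since $\mu$ decreases and $\zeta$ increases from $1$, the respective inequalities hold there. Comparison for the triangle $wab$ transfers them to $X$. ∎

Since $\mu(s)\ge1-Ks^2$ and $\zeta(s)\le1+Ks^2$ for $Ks^2\le1$, we have
$$
\tfrac12\le\mu(s)\le1\quad\text{and}\quad\frac{\zeta(s)}{\mu(s)}\le1+4Ks^2\qquad\text{whenever }Ks^2\le\tfrac12.\tag{2.2}
$$

## 3 Proximal gradient map

We work throughout under the hypotheses on the space and the functions that are common to both theorems of [7].

**Assumption 3.1.** The space $X$ is as in Section 2. The function $G:X\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. The function $F:X\to\mathbb R$ is convex, differentiable, $L$-smooth and $L_F$-Lipschitz. The sum $H=F+G$ attains its minimum, which we normalise to $0$.

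In this section $x,w,p,\tau$ stand for $x^k,w^k,x^{k+1},\tau_k$. Thus $d(x,w)\le\tau L_F$, and $p$ minimises $\tau G+q_w$. A minimiser exists because this function is lower semicontinuous and, as $G\ge-F$, coercive.

**Lemma 3.2 (Key lemma).** *Let $\tau L_F\le s<\pi/(2\sqrt{\overline\kappa})$ and $\tau L\le\mu(s)$. If $p,y\in B(w,s)$, then*
$$
\mu(s)\,d^2(p,y)+2\tau H(p)\le\zeta(s)\,d^2(x,y)+2\tau H(y).\tag{3.1}
$$

*Proof.* On $B(w,s)$, the function $\varphi=q_w-\tau F$ is convex and $\zeta(s)$-smooth. Its derivative at $x$ vanishes, because $\log_xw=-\tau\nabla F(x)$. So (2.1), applied to $-\varphi$ and to $\varphi$, gives
$$
\varphi(y)-\tfrac{\zeta(s)}2d^2(x,y)\le\varphi(x)\le\varphi(p).
$$
The function $\tau H+\varphi=\tau G+q_w$ is $\mu(s)$-convex on the ball and minimal at $p$. So (2.1) also gives
$$
\tau H(p)+\varphi(p)+\tfrac{\mu(s)}2d^2(p,y)\le\tau H(y)+\varphi(y).
$$
Add the two inequalities. ∎

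**Lemma 3.3 (Monotonicity).** *Let $H(x)<\infty$, $\tau L\le\frac12$ and $K(3\tau L_F)^2\le\frac12$. Then*
$$
\Delta:=H(x)-H(p)\ge0\qquad\text{and}\qquad d(p,w)\le3\tau L_F+\sqrt{2\tau\Delta}.
$$

*Proof.* For any $y$ and any step size, we have $\tau G(p)+q_w(p)\le\tau G(y)+q_w(y)$ and $F(p)\le F(y)+L_F\big(d(p,w)+d(y,w)\big)$. Together these read
$$
\big(d(p,w)-\tau L_F\big)^2+2\tau H(p)\le\big(d(y,w)+\tau L_F\big)^2+2\tau H(y).\tag{3.2}
$$
Taking $y=x$ gives $d(p,w)\le3\tau L_F+\sqrt{2\tau\max\{\Delta,0\}}$. If $\Delta$ were negative, Lemma 3.2 would therefore apply with $s=3\tau L_F$ and $y=x$. It would give $\Delta\ge0$, a contradiction. ∎

## 4 Forward-backward method

### 4.1 Convergence analysis

**Theorem 4.1 (Convergence to a minimiser).** *Let Assumption 3.1 hold, and let $\tau_k>0$ satisfy $\sum\tau_k=\infty$ and $\sum\tau_k^3<\infty$. Then, for every $x^0\in X$, the iterates (1.1) converge to a global minimiser of $H$.*

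*Proof.* We have $H(x^k)<\infty$ for $k\ge1$, and $\tau_k\to0$. After discarding finitely many steps, Lemma 3.3 therefore applies to all of them. The numbers $\Delta_k=H(x^k)-H(x^{k+1})$ are then nonnegative and summable, and
$$
s_k:=(3L_F+1)\tau_k+\sqrt{2\tau_k\Delta_k}\to0.
$$
Discarding finitely many more, we may assume that $\tau_k<1$ and $Ks_k^2\le\frac12$.

Fix any minimiser $z$ and set $\rho_k=\sqrt{1+d^2(x^k,z)}$. Consider one step, dropping the index $k$, and put
$$
D=d(x,z),\qquad t=\tau/\rho,\qquad y=x\#_tz.
$$
Then $d(x,y)=tD\le\tau$, so $p,y\in B(w,s)$. By convexity, $H(y)-H(p)\le\Delta-tH(x)$. Hence (3.1) and (2.2) give
$$
d^2(p,y)\le(1+4Ks^2)t^2D^2+2\tau\big(2\Delta-tH(x)\big).
$$
Since $d(p,z)\le d(p,y)+(1-t)D$, convexity of the square yields
$$
d^2(p,z)\le\frac{d^2(p,y)}t+(1-t)D^2\le D^2+4Ks^2tD^2+2\rho\big(2\Delta-tH(x)\big).
$$
Now $d^2(p,z)-D^2=\rho_{k+1}^2-\rho^2\ge2\rho(\rho_{k+1}-\rho)$ and $tD^2\le\tau\rho$. Dividing by $2\rho$, we obtain
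$$
\rho_{k+1}+\frac{\tau_k}{\rho_k}H(x^k)\le\rho_k+\varepsilon_k,\qquad\varepsilon_k:=2\Delta_k+2K\tau_ks_k^2.\tag{4.1}
$$
The errors are summable, because $\tau_ks_k^2\le2(3L_F+1)^2\tau_k^3+4\tau_k^2\Delta_k$.

The rest is the usual quasi-Fejér argument. By (4.1), the sequence $\rho_k+\sum_{j\ge k}\varepsilon_j$ is nonincreasing, so $d(x^k,z)$ converges for every minimiser $z$. In particular $\rho_k$ is bounded, and summing (4.1) gives $\sum\tau_kH(x^k)<\infty$. Since $H(x^k)$ is nonincreasing and $\sum\tau_k=\infty$, it follows that $H(x^k)\to0$.

The bounded sequence $(x^k)$ has a cluster point $\hat x$, which is a minimiser by lower semicontinuity. Thus $d(x^k,\hat x)$ converges, and its limit must be $0$. ∎

**Remark 4.2.** Square-summable steps are cube-summable, so Theorem 4.1 contains the convergence assertion of both [7, Theorem 6.8] and [7, Theorem 6.11]. It also admits $\tau_k=(k+1)^{-1/2}$, so square summability is not necessary, contrary to what [7, Remark 6.14] suggests. Moreover, eventual monotonicity of $H(x^k)$ and summability of $\tau_kH(x^k)$ give the rate $H(x^N)=o\big(1/\sum_{k\le N}\tau_k\big)$.

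### 4.2 Location of the limit

In [7] one fixes a minimiser $x^*$ and radii with $d(x^0,x^*)\le r$ and $2r<R<\pi/(4\sqrt{\overline\kappa})$. The steps satisfy
$$
\tau_kL_F\le\frac{R-2r}{2(1+L_{\exp})}\le\frac R4,
$$
where $L_{\exp}\ge1$ is a Lipschitz constant for the exponential map. In addition, either $G$ is Lipschitz and $\tau_kL\le\mu(2R)$, or $\tau_kL<2\mu(2R)-1$. The limit is asserted to lie in $B(x^*,R)$.

This follows at once from Theorem 4.1 if the ball contains a nonempty sublevel set of $H$, for instance if the minimiser is unique. It fails in general, as Section 5 shows. For small steps, however, (4.1) gives it for any radius.

**Corollary 4.3 (Small steps).** *Let $H(x^0)<\infty$ and $d(x^0,x^*)<R$. There is $\eta>0$ such that all iterates lie in $B(x^*,R)$ whenever $\sum\tau_k^3\le\eta$.*

*Proof.* Replacing $d$ by $d/\theta$ and $\tau_k$ by $\tau_k/\theta^2$ changes neither the iterates nor $H$. Taking $\theta$ small, we may thus assume that $d(x^0,x^*)+2+2H(x^0)\le R$. For small $\eta$, no steps need to be discarded in deriving (4.1), and $\sum\varepsilon_k\le2H(x^0)+1$. With $z=x^*$ we get $d(x^k,x^*)\le\rho_0+\sum\varepsilon_k\le R$. ∎

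The proof in [7] sets $R^2=r^2+c$, where $c$ is an explicit multiple of $\sum\tau_k^2$. For completeness we verify that this condition suffices too. The constants below are those of [7], with $L_{\exp}$ lowered to $1$. The estimate (4.2) is theirs [7, Lemma 5.11], and it plays no part in Theorem 4.1.

**Proposition 4.4 (Explicit radius).** *Let $R<\pi/(4\sqrt{\overline\kappa})$, $\mu=\mu(2R)$, $\zeta=\zeta(2R)$ and $\tau_kL_F\le R/4$. Suppose that one of the following holds for all $k$:*

*(a) $G$ is $L_G$-Lipschitz, $\tau_kL\le\mu$, and $C=(\zeta-1)L_F^2+4(1-\mu)L_G^2$;*

*(b) $\tau_kL\le\mu-(1-\mu)(1+\epsilon)$ for a fixed $\epsilon>0$, and $C=\big(\zeta-\mu+(1-\mu)/\epsilon\big)L_F^2$.*

*If $d^2(x^0,x^*)+C\sum\tau_k^2\le R^2$, then all iterates lie in $B(x^*,R)$.*

*Proof.* Rescale so that $R=1$, and write $z=x^*$. It suffices to show that $d(x,z)\le1$ implies $d^2(p,z)\le d^2(x,z)+C\tau^2$.

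We have $d(z,w)\le\frac54$, so $d(p,w)\le\frac74$ by (3.2). Put $s=\max\{d(p,w),\frac54\}$ and $\ell=d(p,z)$. Since $G(z)-G(p)\le F(p)-F(z)\le L_F\ell$, inequality (2.1) for $\tau G+q_w$ gives
$$
\mu(s)\ell^2+d^2(p,w)\le\tfrac{25}{16}+\tfrac\ell2.
$$
This forces $\ell\le2$: use $\mu(\frac74)>\frac14$ if $d(p,w)\ge\frac54$, and $\mu(\frac54)>0.65$ otherwise. So $x,w,p,z$ lie in both $B(z,2)$ and $B(w,2)$.

By Lemma 2.1, $q_z'(a;w)=q_w'(a;z)$. This is at most $\tau(F(z)-F(x))$ at $a=x$. By minimality of $p$, it is at least $\tau(G(p)-G(z))$ at $a=p$. Applying (2.1) to $-q_z$, $q_z$ and $q_w-\tau F$ now gives
$$
\begin{aligned}
d^2(z,w)&\le d^2(z,x)+2\tau\big(F(z)-F(x)\big)+\zeta d^2(x,w),\\
d^2(z,w)&\ge d^2(z,p)+2\tau\big(G(p)-G(z)\big)+\mu d^2(p,w),\\
d^2(p,w)&\ge d^2(x,w)+2\tau\big(F(p)-F(x)\big)+(\mu-\tau L)d^2(x,p).
\end{aligned}
$$
As $H(z)\le H(p)$, these combine to
$$
d^2(p,z)\le d^2(x,z)+(\zeta-1)d^2(x,w)+(1-\mu)d^2(p,w)-(\mu-\tau L)d^2(x,p).\tag{4.2}
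$$
Recall that $d(x,w)\le\tau L_F$. In case (a), comparing $p$ with $w$ in (1.1) gives $d(p,w)\le2\tau L_G$. In case (b), use $d^2(p,w)\le(1+\epsilon)d^2(x,p)+(1+\epsilon^{-1})d^2(x,w)$. Either way the claim follows. ∎

**Remark 4.5 (Local hypotheses).** The proofs use convexity of $F$ and $G$, and smoothness of $F$, only in a closed convex set containing $x^*$ and the iterates. Suppose in Proposition 4.4 that $d^2(x^0,x^*)+C\sum\tau_k^2\le r^2$ and $\tau_kL_F\le(R-2r)/4$. Then (3.2), which uses no convexity, shows that $x^k\in B(x^*,r)$ implies $x^{k+1}\in B(x^*,R)$. Estimate (4.2) then keeps $x^{k+1}$ in $B(x^*,r)$. In this case convexity and smoothness are needed only on $B(x^*,R)$.

## 5 Example

Curvature can make steps of two different sizes act as proximal steps for two different inner products. Alternating between them can carry the iterates away from a minimiser.

**Proposition 5.1.** *Let $0<\kappa\le\frac18$ and $0<\sigma\le\frac14$. There are $X,F,G$ satisfying Assumption 3.1, with curvature bounds $\pm\kappa$, $L=L_F=2$ and $G$ $4$-Lipschitz, that have the following property. For some minimiser $x^*$, some $x^0$ with $d(x^0,x^*)=1$, and some steps $\tau_k\le\sigma$ with $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$, the limit of (1.1) lies outside $B(x^*,3)$.*

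Take $r=1$ and $R=3$, and choose first $\kappa$ and then $\sigma$ small. Since $L_{\exp}$ depends only on the curvature bounds and a radius, the stated hypotheses of both theorems of [7] then hold, but the limit is not in $B(x^*,R)$.

The construction turns through successive coordinate planes, as in Hundal's example [6]. It also fits a convex function to a prescribed path, in the spirit of [5].

*Proof.* **Step 1: the space.** Write points of $X=\mathbb R\times\mathbb R^n$ as $(u,\xi)$, with $n$ to be chosen in Step 2. Let $\Pi$ project $\mathbb R^n$ onto the odd-numbered coordinates. Take smooth, compactly supported functions $\beta,\chi$ with values in $[0,1]$, such that $\beta\not\equiv0$ is supported in $[-\sigma,-\sigma/2]$ and $\chi=1$ on $[0,5]$. Give $X$ the complete metric
$$
g=du^2+|d\xi|^2+\delta\,\beta(u)\chi(|\xi|)\,|\Pi\,d\xi|^2 .
$$

Let $E$ be the closed Euclidean ball with centre $(T,0)$ and radius $\sqrt{T^2+16}$, where $T=32/\sigma$. It contains the disc $\{u=0,\ |\xi|\le4\}$ and lies in $\{u\ge-\sigma/4\}$. Using Euclidean distance, put
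$$
P=\sqrt{1+\operatorname{dist}^2(\cdot,E)}-1.
$$
In the Euclidean metric, $P$ is $C^1$, convex, $1$-Lipschitz and $1$-smooth. On the support of $\beta\chi$ its Hessian has a positive lower bound independent of $n$.

The Christoffel symbols and curvature of $g$ vanish off that support and are $O(\delta)$ in operator norm, uniformly in $n$. We can therefore fix $\delta\in(0,\frac12]$, independently of $n$, so that with respect to $g$:

- the sectional curvature lies in $[-\kappa,\kappa]$;
- $u^2+|\xi|^2$ is strictly convex;
- $P+\ell$ is convex and $2$-smooth for every affine $\ell$ of slope at most $3$.

The lower curvature bound holds globally by Toponogov's theorem. For the upper bound, a compact length space that is locally $\mathrm{CAT}(\kappa)$ and has no closed geodesic is $\mathrm{CAT}(\kappa)$ [4, Proposition II.4.16]. This applies to the convex sublevel sets of $u^2+|\xi|^2$, which exhaust $X$.

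Define $a\in(1,\frac32]$ by $a^{-1}=\sigma^{-1}\int_{-\sigma}^0(1+\delta\beta)^{-1}du$, and put
$$
A_{\sigma/2}=I,\qquad A_\sigma=I+(a-1)\Pi.
$$
Let $\tau\in\{\sigma/2,\sigma\}$, $|\xi|\le4$ and $w=(-\tau,\xi)$. As $v\to0$, the geodesic from $w$ to $(0,\xi+v)$, parametrised on $[0,1]$, tends to the vertical segment. It stays where $\chi=1$, so the momentum $(I+\delta\beta(u)\Pi)\dot\xi$ is constant along it. Integrating $\dot\xi$, we find that its final velocity is
$$
\nabla q_w(0,\xi+v)=\big(\tau+o(1),\ b_\tau(v)\big),\qquad b_\tau(v)=A_\tau v+o(|v|),\tag{5.1}
$$
independently of $\xi$.

**Step 2: a polygon.** Put $\alpha=\pi/(2N)$ and $\lambda=\cos^2\alpha$, with $N\ge2$ so large that $\lambda^{2N}\sqrt a>1$. Start at $z_0=e_1$. In round $j=1,2,\dots$, make $N$ moves in the plane of $e_j$ and $e_{j+1}$. Each move rotates by $\alpha$ towards $e_{j+1}$ and multiplies by $\lambda$. The rotation is taken in the inner product $\langle A_\tau\cdot,\cdot\rangle$, with $\tau=\sigma$ for odd $j$ and $\tau=\sigma/2$ for even $j$.

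Two rounds multiply the Euclidean norm by $\lambda^{2N}\sqrt a>1$, and one move multiplies it by at most $\sqrt a<\frac43$. Stop at the first vertex $z_J$ with $|z_J|>3$. All vertices then have norm at most $4$. Let $n$ be the number of coordinates used, and let $\sigma_i$ be the value of $\tau$ for the edge $[z_{i-1},z_i]$. We claim that
$$
\langle A_{\sigma_i}(z_i-z_{i-1}),\,y-z_i\rangle>0\qquad\text{for }y\in\{0,z_{i+1},\dots,z_J\}.\tag{5.2}
$$

Measure norms and angles with $A_{\sigma_i}$. The projection $y'$ of $y$ onto the current plane has $\|y'\|<\|z_i\|$. It is either zero or ahead of $z_i$ by an angle $\psi\in[0,\pi/2]$. Since $\lambda<\cos\alpha$,
$$
\begin{aligned}
\langle A_{\sigma_i}(z_i-z_{i-1}),y\rangle
&=\|z_{i-1}\|\,\|y'\|\big(\lambda\cos\psi-\cos(\psi+\alpha)\big)\\
&\ge\|z_{i-1}\|\,\|y'\|(\lambda-\cos\alpha)\\
&>\|z_{i-1}\|\,\|z_i\|(\lambda-\cos\alpha)=\langle A_{\sigma_i}(z_i-z_{i-1}),z_i\rangle,
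\end{aligned}
$$
which is (5.2).

**Step 3: the functions.** For a large integer $m$, divide the $i$th edge into $m^i$ equal displacements $v_i$. Let $\ell_i$ be the affine functions on $\mathbb R^n$ determined by
$$
\nabla\ell_i=-b_{\sigma_i}(v_i)/\sigma_i,\qquad\ell_J(z_J)=0,\qquad\ell_i(z_i)=\ell_{i+1}(z_i)\quad(i<J).
$$
By (5.1) and downward induction on $i$,
$$
m^i\sigma_i\,\ell_i(y)\to-\langle A_{\sigma_i}(z_i-z_{i-1}),\,y-z_i\rangle\qquad\text{as }m\to\infty.
$$
For large $m$, (5.2) shows that $\ell_i$ is negative at $0$ and at every $z_j$ with $j>i$. Moreover, $\ell_{j+1}(z_j)$ is positive of exact order $m^{-j-1}$, whereas $\ell_i(z_j)=O(m^{-j-2})$ for $i>j+1$.

Hence $G_0=\max\{0,\ell_1,\dots,\ell_J\}$ vanishes at $0$ and at $z_J$. It equals $\ell_i$ at both ends of the $i$th edge, and so, by convexity, on the whole edge. For large $m$ it is also $\frac14$-Lipschitz. Set
$$
F=P+u,\qquad G=P+2|u|+G_0(\xi).
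$$
By Step 1, and since $g$ dominates the Euclidean metric, these functions have the required convexity, smoothness and Lipschitz constants. Their sum is nonnegative and vanishes at $x^*=(0,0)$.

**Step 4: the iterates.** Start at $x^0=(0,z_0)$. Suppose the current iterate is $(0,\xi)$, where $\xi$ and $\xi+v_i$ are consecutive division points of the $i$th edge, and take $\tau=\sigma_i$. Then $w=(-\tau,\xi)$. At $p=(0,\xi+v_i)$, formula (5.1) gives, for large $m$,
$$
-\nabla q_w(p)/\tau\in[-2,2]\times\{\nabla\ell_i\}\subset\partial G(p).
$$
By (2.1) and Lemma 2.1, $p$ is the unique minimiser of $\tau G+q_w$ on $B(w,2)$. This function is less than $2$ at $p$ and greater than $2$ outside that ball. So $p$ is the next iterate.

The iterates therefore follow the polygon to $(0,z_J)$ in finitely many steps. Since $(-1,0)\in\partial G(0,z_J)$, the same argument shows that this point is fixed for every $\tau\le\sigma/2$. Take $\tau_k=\sigma/(2k)$ from then on. The limit is $(0,z_J)$, whose distance from $x^*$ is $|z_J|>3$. ∎
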